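# Identification of Linear Systems with Multiplicative Noise: A Short Proof of the Finite-Sample Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the least-squares algorithm of Xing, Gravell, He, Johansson and Summers, which estimates the nominal matrices and the noise covariance of a linear system with multiplicative noise from $n_r$ independent trajectories of length $\ell$. Their main result states that, for a bounded system, both estimation errors are $\mathcal O(\sqrt{\ell\log(\ell/\delta)/n_r})$ with probability at least $1-\delta$. A short, self-contained proof is given for the same algorithm under the same assumptions. The sample moments obey the true moment dynamics up to averages of one-step prediction errors, and this gives an exact formula for each estimation error. Consistency then follows from the strong law of large numbers. The finite-sample bounds follow from one Hoeffding-type inequality, which is proved in a few lines. The constants are explicit, and the logarithm no longer involves $\ell$ or the system dimensions. The same formulas show that longer trajectories improve the bounds when the system is uniformly bounded and persistently excited.

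## 1 Introduction

In many control systems the disturbance is proportional to the signals, for instance because a link fails at random or a gain fluctuates. Linear models with multiplicative noise describe such effects and still allow optimal control through Riccati-type equations (Wonham, 1967; Gravell et al., 2021). The optimal controller depends on the noise covariance as well as on the nominal matrices. Both must therefore be estimated, with error bounds, before a design can be certified.

Xing et al. (2021) solve this estimation problem for a system that can be reset and run many times. Their algorithm averages the states and their outer products over the trajectories. It then solves two least-squares problems, the second of which uses the solution of the first. They prove consistency and, as their main result, high-probability error bounds for both stages.

The proof of these bounds occupies nine lemmas and four appendices. It uses the matrix Bernstein inequality, nets on spheres, and perturbation bounds for inverse Gram matrices, and it ends by inverting a tail bound with seventeen terms. The present paper shows that none of these steps is needed.

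### 1.1 Related Work

The algorithm and its consistency first appear in Xing et al. (2020). To our knowledge, Xing et al. (2021) contains its only finite-sample analysis. Other estimators are studied by Di and Lamperski (2021) for a single trajectory, by Coppens and Patrinos (2024) for independent samples, and by Liu and Wang (2026) in continuous time. Their results do not cover the algorithm considered here. Both Xing et al. (2021) and Coppens and Patrinos (2024) point out that the known bounds for this algorithm can deteriorate as the trajectories get longer.

Writing a least-squares error as a residual times a pseudoinverse is standard in perturbation theory (Wedin, 1973) and in identification with additive noise (Dean et al., 2020). So is the splitting into a martingale and a normalized Gram matrix that is used in Appendix C (see Ziemann et al., 2023). One-step prediction errors of the state and of its outer product also appear in Section 4.2 of Xing et al. (2021), where they serve to set up a single-trajectory baseline.

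The concentration inequality used below is a special case of Theorem 3.5 of Pinelis (1994); see also Kallenberg and Sztencel (1991). The proof included here combines Pinelis's use of the hyperbolic cosine with the chord bound of Hoeffding (1963). No novelty is claimed for these tools.

### 1.2 Contributions

The paper offers the following.

1. Exact formulas are derived for both estimation errors (Proposition 1). The point is to condition on the current state alone. The two conditional moments of the next state are then affine in $(x_t,x_tx_t^\top)$, so they pass through the averaging step of the algorithm unchanged.
2. The three theorems of Xing et al. (2021) are deduced from these formulas, and their numbering is kept (Theorems 1–3). Beyond Proposition 1, the finite-sample proof consists of two elementary lemmas and a union bound over five events.
3. As a by-product, the factor $\ell$ in the bounds is replaced by the number of regressors (Proposition 2).

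Proposition 1 and Appendices A and B form the entire proof of the main result. They rely on no lemma of Xing et al. (2021) and on no external concentration inequality.

### 1.3 Outline

Section 2 recalls the system and the algorithm. Section 3 derives the error formulas and states the results, and Section 4 concludes. Appendices A and B prove the finite-sample bounds. The last two appendices are supplements: Appendix C proves Proposition 2, and Appendix D recovers the detailed tail bounds of Xing et al. (2021).

**Notation.** The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The pseudoinverse of $H$ is $H^\dagger=H^\top(HH^\top)^\dagger$, and $HH^\dagger=I$ if $H$ has full row rank. For vectors indexed by time, $[a_t]$ stands for the matrix $[a_{\ell-1}\ \cdots\ a_0]$.

The operator $\operatorname{vec}$ stacks columns. We use $\operatorname{vec}(MSN^\top)=(N\otimes M)\operatorname{vec}S$ and $\|M\otimes N\|_2=\|M\|_2\|N\|_2$. For symmetric $S$, the vector $\operatorname{svec}S$ lists the entries on and below the diagonal. Thus $\operatorname{svec}S=P_i\operatorname{vec}S$ and $\operatorname{vec}S=Q_i\operatorname{svec}S$, where $P_i$ and $Q_i$ are the elimination and duplication matrices for size $n$ ($i=1$) or size $m$ ($i=2$). They satisfy $\|P_i\|_2=1$ and $\|Q_i\|_2\le\sqrt2$.

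## 2 Problem Formulation

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ are related by

$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t, \tag{1}$$

where $\{\bar A_t\}$ and $\{\bar B_t\}$ are i.i.d. sequences of zero-mean random matrices. The unknowns are

$$\Theta:=[A\ \ B],\qquad \Gamma:=[\tilde\Sigma_A'\ \ \tilde\Sigma_B']:=\big[P_1\mathbb E\{\bar A_t\otimes\bar A_t\}Q_1\ \ \ P_1\mathbb E\{\bar B_t\otimes\bar B_t\}Q_2\big].$$

The matrix $\Gamma$ is the part of the noise covariance that affects the second moments of the state. By its definition, all deterministic symmetric $X$ and $U$ satisfy

$$\Gamma\begin{bmatrix}\operatorname{svec}X\\ \operatorname{svec}U\end{bmatrix}=\operatorname{svec}\mathbb E\{\bar A_tX\bar A_t^\top+\bar B_tU\bar B_t^\top\}. \tag{2}$$

The data are $n_r$ trajectories, or *rollouts*, on $0\le t\le\ell$. If a quantity $f$ takes the value $f^{(k)}$ in rollout $k$, its average is $\hat{\mathbb E}\{f\}:=n_r^{-1}\sum_kf^{(k)}$. The input moments $\nu_t:=\mathbb E\{u_t\}$ and $U_t:=\mathbb E\{u_tu_t^\top\}$ are fixed in advance and known. The state moments $\mu_t:=\mathbb E\{x_t\}$ and $X_t:=\mathbb E\{x_tx_t^\top\}$ are estimated by $\hat\mu_t:=\hat{\mathbb E}\{x_t\}$ and $\hat X_t:=\hat{\mathbb E}\{x_tx_t^\top\}$. Put

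$$\hat z_t:=\begin{bmatrix}\hat\mu_t\\ \nu_t\end{bmatrix},\qquad \hat d_t:=\begin{bmatrix}\operatorname{svec}\hat X_t\\ \operatorname{svec}U_t\end{bmatrix},\qquad \hat G_t:=\begin{bmatrix}\hat X_t&\hat\mu_t\nu_t^\top\\ \nu_t\hat\mu_t^\top&U_t\end{bmatrix}.$$

Let $\hat{\mathbf Y}:=[\hat\mu_{t+1}]$, $\hat{\mathbf Z}:=[\hat z_t]$, $\hat{\mathbf D}:=[\hat d_t]$ and $\hat{\mathbf G}:=[\operatorname{vec}\hat G_t]$, and let $\mathbf Y,\mathbf Z,\mathbf D,\mathbf G$ be their expectations. The algorithm returns

$$\hat\Theta=[\hat A\ \ \hat B]:=\hat{\mathbf Y}\hat{\mathbf Z}^\dagger,\qquad \hat\Gamma:=\hat{\mathbf C}\hat{\mathbf D}^\dagger,\qquad\text{where }\ \hat{\mathbf C}:=\big[\operatorname{svec}(\hat X_{t+1}-\hat\Theta\hat G_t\hat\Theta^\top)\big]. \tag{3}$$

This is exactly Algorithm 1 of Xing et al. (2021). The four Kronecker terms subtracted there are the four terms of the block product $\hat\Theta\hat G_t\hat\Theta^\top$.

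**Problem.** Show that $\hat\Theta$ and $\hat\Gamma$ are consistent, and bound their errors with high probability for finite $n_r$.

## 3 Performance of the Least-Squares Algorithm

Section 3.1 computes the two estimation errors. Sections 3.2 and 3.3 deduce consistency and the finite-sample bounds, and Section 3.4 discusses long rollouts.

### 3.1 Moment Dynamics and Error Formulas

The following conditions are those of Assumption 1 in Xing et al. (2021).

**Assumption 1.**

(i) The rollouts are i.i.d., and $\ell\ge[n(n+1)+m(m+1)]/2$.

(ii) Within a rollout, $x_0$ and all $u_t,\bar A_t,\bar B_t$ are mutually independent and have finite second moments.

(iii) The numbers $\sigma_Z:=\sqrt{\lambda_{\min}(\mathbf Z\mathbf Z^\top)}$ and $\sigma_D:=\sqrt{\lambda_{\min}(\mathbf D\mathbf D^\top)}$ are positive.

By (ii) and induction, every $x_t$ has a finite second moment. So we may define the one-step prediction errors

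$$w_t:=x_{t+1}-\mathbb E\{x_{t+1}\mid x_t\},\qquad v_t:=\operatorname{svec}\big(x_{t+1}x_{t+1}^\top-\mathbb E\{x_{t+1}x_{t+1}^\top\mid x_t\}\big).$$

Their averages $\mathbf W:=[\hat{\mathbb E}\{w_t\}]$ and $\mathbf V:=[\hat{\mathbb E}\{v_t\}]$ are sample means of i.i.d. zero-mean matrices. The effect of using $\hat\Theta$ in the second stage is

$$\mathbf R:=P_1(\hat\Theta\otimes\hat\Theta-\Theta\otimes\Theta)\hat{\mathbf G}.$$

**Proposition 1.** *Under Assumption 1,*

$$\hat\Theta-\Theta=\mathbf W\hat{\mathbf Z}^\dagger\qquad\text{if }\hat{\mathbf Z}\text{ has full row rank}, \tag{4}$$

$$\hat\Gamma-\Gamma=(\mathbf V-\mathbf R)\hat{\mathbf D}^\dagger\qquad\text{if }\hat{\mathbf D}\text{ has full row rank}. \tag{5}$$

**Proof.** Write $x_{t+1}=(Ax_t+Bu_t)+\bar A_tx_t+\bar B_tu_t$. Given $(x_t,u_t)$, the last two terms are independent with zero mean, so they produce no cross terms in the second moment. Now integrate over $u_t$, which is independent of $x_t$, and use (2):

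$$\begin{aligned}
\mathbb E\{x_{t+1}\mid x_t\}&=\Theta\begin{bmatrix}x_t\\ \nu_t\end{bmatrix},\\
\operatorname{svec}\mathbb E\{x_{t+1}x_{t+1}^\top\mid x_t\}&=\operatorname{svec}\left(\Theta\begin{bmatrix}x_tx_t^\top&x_t\nu_t^\top\\ \nu_tx_t^\top&U_t\end{bmatrix}\Theta^\top\right)+\Gamma\begin{bmatrix}\operatorname{svec}(x_tx_t^\top)\\ \operatorname{svec}U_t\end{bmatrix}.
\end{aligned}$$

Both right-hand sides are affine in $(x_t,x_tx_t^\top)$, with the same coefficients in every rollout. Averaging over the rollouts therefore gives

$$\hat{\mathbf Y}=\Theta\hat{\mathbf Z}+\mathbf W,\qquad [\operatorname{svec}\hat X_{t+1}]=P_1(\Theta\otimes\Theta)\hat{\mathbf G}+\Gamma\hat{\mathbf D}+\mathbf V.$$

By (3), the second equation says that $\hat{\mathbf C}=\Gamma\hat{\mathbf D}+\mathbf V-\mathbf R$. Multiply on the right by $\hat{\mathbf Z}^\dagger$ and $\hat{\mathbf D}^\dagger$, respectively. ∎

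**Remark 1.** Xing et al. (2021) control $\hat{\mathbf Y}\hat{\mathbf Z}^\top-\mathbf Y\mathbf Z^\top$ and $(\hat{\mathbf Z}\hat{\mathbf Z}^\top)^\dagger-(\mathbf Z\mathbf Z^\top)^{-1}$ separately. In the second stage they do the same and also expand $\hat{\mathbf C}-\mathbf C$ term by term. None of these differences occurs in (4) and (5). The regressors $\hat{\mathbf Z}$ and $\hat{\mathbf D}$ only have to stay away from rank deficiency.

### 3.2 Asymptotic Consistency

**Theorem 1.** *Under Assumption 1, $\hat\Theta\to\Theta$ and $\hat\Gamma\to\Gamma$ almost surely as $n_r\to\infty$.*

**Proof.** By the strong law of large numbers, $(\hat{\mathbf Z},\hat{\mathbf D},\hat{\mathbf G},\mathbf W,\mathbf V)\to(\mathbf Z,\mathbf D,\mathbf G,0,0)$ almost surely. Matrices of full row rank form an open set, on which $H^\dagger=H^\top(HH^\top)^{-1}$ is continuous. Hence (4) gives $\hat\Theta\to\Theta$. Then $\mathbf R\to0$, and (5) gives $\hat\Gamma\to\Gamma$. ∎

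### 3.3 Finite-Sample Analysis

The boundedness conditions are again those of Xing et al. (2021).

**Assumption 2.** Almost surely, $\|x_0\|\le c_X$, $\|u_t\|\le c_U$, $\|\bar A_t\|_2\le c_{\bar A}$ and $\|\bar B_t\|_2\le c_{\bar B}$ for $0\le t<\ell$.

Iterating $\|x_{t+1}\|\le(\|A\|_2+c_{\bar A})\|x_t\|+(\|B\|_2+c_{\bar B})c_U$ gives a constant $c_M$ with $\|x_t\|\le c_M$ for $0\le t\le\ell$. Let $c_N$ and $c_F$ be any positive constants such that, almost surely,

$$\|x_t-\mu_t\|\le c_N,\qquad \|x_tx_t^\top-X_t\|_F\le c_F,\qquad 0\le t\le\ell. \tag{6}$$

One may always take $c_N=2c_M$ and $c_F=2c_M^2$. For $\delta\in(0,1)$, define

$$\rho:=\sqrt{\frac{2\ell\log(10/\delta)}{n_r}},\qquad \varepsilon_Z:=\frac{3c_N}{\sigma_Z}\,\rho,\qquad \varepsilon_D:=\frac{3c_F}{\sigma_D}\,\rho.$$

The next two theorems form the main result. Appendix B proves both on a single event.

**Theorem 2.** *Under Assumptions 1 and 2, let $n_r$ be large enough that $\varepsilon_Z\le1$. Then, with probability at least $1-\delta$,*

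$$\|\hat\Theta-\Theta\|_2\le\varepsilon_Z.$$

**Theorem 3.** *Under Assumptions 1 and 2, let $n_r$ be large enough that $\varepsilon_Z\le1$ and $\varepsilon_D\le1$. Then, with probability at least $1-\delta$,*

$$\|\hat\Gamma-\Gamma\|_2\le\varepsilon_D+\kappa\,\varepsilon_Z,\qquad \kappa:=(2\|\Theta\|_2+1)\,\frac{3\|\mathbf G\|_2+\sigma_D+2c_U\sigma_Z}{2\sigma_D}.$$

**Remark 2.** Since $\ell\ge2$, we have $\log(10/\delta)\le4\log(\ell/\delta)$. Both errors are thus $\mathcal O(\sqrt{\ell\log(\ell/\delta)/n_r})$, which is the assertion of Theorems 2 and 3 of Xing et al. (2021). As in that paper, the coefficients depend on the system bounds and on the moment matrices. That paper also derives the rate for sufficiently large $n_r$. Here the threshold is explicit:

$$n_r\ge18\,\ell\log(10/\delta)\max\{c_N^2/\sigma_Z^2,\ c_F^2/\sigma_D^2\}.$$

The tail bounds that it states for every $n_r$ are recovered in Appendix D.

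**Remark 3.** The original bound for $\hat\Theta$ contains the coefficient $c_N\|\mathbf Y\|_2\|\mathbf Z\|_2^2/\sigma_Z^4$, and a factor exponential in $n+m$ inside a logarithm. Theorem 2 has the single coefficient $3c_N/\sigma_Z$, and its logarithm depends only on $\delta$.

### 3.4 Dependence on the Rollout Length

The proof of Theorems 2 and 3 does not use the fact that $w_t$ and $v_t$ are martingale differences in $t$. Using it removes the factor $\ell$ from $\rho$. Let $p_Z:=n+m$ and $p_D:=[n(n+1)+m(m+1)]/2$ be the numbers of rows of $\mathbf Z$ and $\mathbf D$.

**Proposition 2.** *Under the conditions of Theorem 3, with probability at least $1-2\delta$,*

$$\|\hat\Theta-\Theta\|_2\le2\sqrt{p_Z/\ell}\;\varepsilon_Z,\qquad \|\hat\Gamma-\Gamma\|_2\le2\sqrt{p_D/\ell}\;\varepsilon_D+2\kappa\sqrt{p_Z/\ell}\;\varepsilon_Z.$$

**Proof.** The argument is given in Appendix C. ∎

**Remark 4.** Suppose that $c_M$ and $c_U$ do not depend on $\ell$, and that $\sigma_Z,\sigma_D\ge\sigma_0\sqrt\ell$ for a fixed $\sigma_0>0$. Then $\|\mathbf G\|_2$ and $\sigma_Z$ are $\mathcal O(\sqrt\ell)$, so $\kappa$ and the threshold in Remark 2 are bounded uniformly in $\ell$. By Proposition 2, both errors are $\mathcal O(\sqrt{\log(10/\delta)/(\ell n_r)})$. In this regime the bounds improve with the total number of samples, despite the averaging step.

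## 4 Conclusion and Future Work

The consistency and finite-sample theorems of Xing et al. (2021) were derived from two exact error formulas and an elementary concentration inequality. The proof gives explicit constants and shows when longer rollouts help. The bounds still involve unknown system quantities, so a data-dependent version is a natural next step. Another is to treat unbounded noise, for which Proposition 1 remains valid and only the concentration step has to change.

## Appendix

## A Basic Inequalities

**Lemma 1.** *Let $\sigma:=\sqrt{\lambda_{\min}(HH^\top)}>0$ and $\|\hat H-H\|_2\le\sigma/3$. Then $\hat H$ has full row rank and $\|\hat H^\dagger\|_2\le3/(2\sigma)$.*

**Proof.** Every unit vector $y$ satisfies $\|\hat H^\top y\|\ge\|H^\top y\|-\sigma/3\ge2\sigma/3$. ∎

**Lemma 2** (Pinelis, 1994). *Let $\xi_1,\dots,\xi_N$ be independent zero-mean random vectors with $\|\xi_k\|\le b$. For $r>0$,*

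$$\mathbb P\{\|\xi_1+\dots+\xi_N\|\ge r\}\le2\exp\{-r^2/(2Nb^2)\}.$$

**Proof.** Fix $\lambda>0$. The function $\varphi(y):=\cosh(\lambda\sqrt y)=\sum_j\lambda^{2j}y^j/(2j)!$ is increasing and convex on $[0,\infty)$. Let $s$ be a fixed vector, and let $\xi$ have zero mean and $\|\xi\|\le b$. Then $\|s+\xi\|^2\le\|s\|^2+b^2+2s^\top\xi$. The right-hand side lies in the interval $[(\|s\|-b)^2,(\|s\|+b)^2]$, and its mean is the midpoint. Bounding $\varphi$ by its chord on this interval gives

$$\begin{aligned}
\mathbb E\cosh(\lambda\|s+\xi\|)&\le\tfrac12\cosh\big(\lambda(\|s\|-b)\big)+\tfrac12\cosh\big(\lambda(\|s\|+b)\big)\\
&=\cosh(\lambda\|s\|)\cosh(\lambda b)\le\cosh(\lambda\|s\|)\,e^{\lambda^2b^2/2}.
\end{aligned} \tag{A.1}$$

By independence and induction, $\mathbb E\cosh(\lambda\|\xi_1+\dots+\xi_N\|)\le e^{N\lambda^2b^2/2}$. Apply Markov's inequality with $\cosh(\lambda r)\ge e^{\lambda r}/2$ and $\lambda=r/(Nb^2)$. ∎

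Let $\Xi$ be the average of $n_r$ independent zero-mean matrices, each with $\ell$ columns of norm at most $c$. Lemma 2 applies to their vectorizations with $b=c\sqrt\ell$. Since $\|\Xi\|_2\le\|\Xi\|_F$, it yields

$$\mathbb P\{\|\Xi\|_2\ge r\}\le h_c(r):=2\exp\{-n_rr^2/(2\ell c^2)\}. \tag{A.2}$$

## B Proof of Theorems 2 and 3

Each of the following five matrices is an average of the kind covered by (A.2).

| Matrix | $\hat{\mathbf Z}-\mathbf Z$ | $\hat{\mathbf D}-\mathbf D$ | $\hat{\mathbf G}-\mathbf G$ | $\mathbf W$ | $\mathbf V$ |
|---|---|---|---|---|---|
| Column bound $c$ | $c_N$ | $c_F$ | $c_F+2c_Uc_N$ | $2c_N$ | $2c_F$ |

The first three column bounds follow from (6) and $\|\nu_t\|\le c_U$. The fourth follows from (6) and

$$w_t=(x_{t+1}-\mu_{t+1})-\mathbb E\{x_{t+1}-\mu_{t+1}\mid x_t\}.$$

The fifth follows in the same way, with $x_{t+1}x_{t+1}^\top-X_{t+1}$ in place of $x_{t+1}-\mu_{t+1}$.

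Let $\mathcal E$ be the event that each of the five matrices has spectral norm at most $c\rho$, with its own $c$. Since $h_c(c\rho)=\delta/5$, we have $\mathbb P\{\mathcal E\}\ge1-\delta$. The rest of the proof is deterministic and takes place on $\mathcal E$.

If $\varepsilon_Z\le1$, then $\|\hat{\mathbf Z}-\mathbf Z\|_2\le c_N\rho\le\sigma_Z/3$. Lemma 1 and (4) give

$$\|\hat\Theta-\Theta\|_2\le2c_N\rho\cdot\frac{3}{2\sigma_Z}=\varepsilon_Z,$$

which proves Theorem 2.

If also $\varepsilon_D\le1$, then $c_F\rho\le\sigma_D/3$. By Lemma 1, $\hat{\mathbf D}$ has full row rank and $\|\hat{\mathbf D}^\dagger\|_2\le3/(2\sigma_D)$. Moreover,

$$\|\hat{\mathbf G}\|_2\le\|\mathbf G\|_2+(c_F+2c_Uc_N)\rho\le\|\mathbf G\|_2+(\sigma_D+2c_U\sigma_Z)/3.$$

Because $\|\hat\Theta-\Theta\|_2\le1$,

$$\|\hat\Theta\otimes\hat\Theta-\Theta\otimes\Theta\|_2=\|(\hat\Theta-\Theta)\otimes\hat\Theta+\Theta\otimes(\hat\Theta-\Theta)\|_2\le(2\|\Theta\|_2+1)\|\hat\Theta-\Theta\|_2.$$

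Multiplying these three bounds gives $\|\mathbf R\hat{\mathbf D}^\dagger\|_2\le\kappa\|\hat\Theta-\Theta\|_2$. Also $\|\mathbf V\hat{\mathbf D}^\dagger\|_2\le2c_F\rho\cdot3/(2\sigma_D)=\varepsilon_D$. By (5),

$$\|\hat\Gamma-\Gamma\|_2\le\|\mathbf V\hat{\mathbf D}^\dagger\|_2+\kappa\|\hat\Theta-\Theta\|_2\le\varepsilon_D+\kappa\,\varepsilon_Z, \tag{B.1}$$

which proves Theorem 3. ∎

## C Proof of Proposition 2

Put $T:=(\mathbf Z\mathbf Z^\top)^{-1/2}$ and $\mathbf H:=T\hat{\mathbf Z}$. The rows of $T\mathbf Z$ are orthonormal, and $\|\mathbf H-T\mathbf Z\|_2\le1/3$ on $\mathcal E$. So on $\mathcal E$ the $p_Z$ singular values of $\mathbf H$ lie in $[2/3,4/3]$, and $\hat{\mathbf Z}^\dagger=\mathbf H^\top(\mathbf H\mathbf H^\top)^{-1}T$. Hence, on $\mathcal E$,

$$\|\mathbf W\hat{\mathbf Z}^\dagger\|_2\le\frac{9}{4\sigma_Z}\|S\|_F,\qquad S:=\mathbf W\mathbf H^\top=\frac1{n_r}\sum_{t=0}^{\ell-1}\sum_{k=1}^{n_r}w_t^{(k)}(T\hat z_t)^\top.$$

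Reveal all initial states, and then the triples $(u_t^{(k)},\bar A_t^{(k)},\bar B_t^{(k)})$ in lexicographic order of $(t,k)$. Both $x_t^{(k)}$ and $\hat z_t$ are known before step $(t,k)$. The corresponding term of $S$ therefore has conditional mean zero, and its Frobenius norm is at most the already known number $b_t:=2c_N\|T\hat z_t\|/n_r$. Applying (A.1) conditionally at each step gives

$$\mathbb E\big\{\cosh(\lambda\|S\|_F)\,e^{-\lambda^2\tau/2}\big\}\le1,\qquad \tau:=n_r\sum_tb_t^2=\frac{4c_N^2\|\mathbf H\|_F^2}{n_r}.$$

On $\mathcal E$ we have $\tau\le\tau_0:=64c_N^2p_Z/(9n_r)$. Markov's inequality with $\lambda=r/\tau_0$ yields

$$\mathbb P\{\mathcal E\text{ and }\|S\|_F\ge r\}\le2e^{-r^2/(2\tau_0)}.$$

The right-hand side equals $\delta/5$ for $r=\frac83c_N\rho\sqrt{p_Z/\ell}$. Thus $\|\mathbf W\hat{\mathbf Z}^\dagger\|_2\le2\sqrt{p_Z/\ell}\,\varepsilon_Z$ on $\mathcal E$, outside an event of probability at most $\delta/5$.

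The same argument with $(\mathbf V,\hat{\mathbf D},c_F)$ gives $\|\mathbf V\hat{\mathbf D}^\dagger\|_2\le2\sqrt{p_D/\ell}\,\varepsilon_D$. Insert these bounds in (4) and in the first inequality of (B.1). The total failure probability is at most $7\delta/5$. ∎

## D Recovery of the Original Tail Bounds

Appendices F and G of Xing et al. (2021) restate the two finite-sample theorems, for every $n_r$, as

$$\mathbb P\{\|\hat\Theta-\Theta\|_2\ge\varepsilon\}\le\delta_{AB}(\varepsilon),\qquad \mathbb P\{\|\hat\Gamma-\Gamma\|_2\ge\varepsilon\}\le\eta(\varepsilon).$$

This appendix checks that both inequalities follow from Proposition 1 and Appendix A. All functions $\delta_{[\cdot]}$ and $\eta_{[\cdot]}$ are those of that paper, on the ranges where it defines them. Only their definitions are used.

Two apparent misprints are read as the derivations there require:

- In the first summand of $\eta$, $\lambda_{\min}(\mathbf C\mathbf C^\top)$ is read as $\sigma_D^2$.
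- In $\eta_A$, $\eta_B$ and $\eta_{AB}$, the factors $\sqrt{\|A\|_2}$ and $\sqrt{\|B\|_2}$ are read as $a:=\|A\|_2$ and $b:=\|B\|_2$.

No claim is made for $\eta$ without these corrections.

*Constants.* The values of $c_N$ and $c_F$ chosen there satisfy (6). The first results from taking norms in

$$x_{t+1}-\mu_{t+1}=A(x_t-\mu_t)+B(u_t-\nu_t)+\bar A_tx_t+\bar B_tu_t.$$

For the second, expand $x_{t+1}\otimes x_{t+1}$ into four products $Ky$. Here $K$ is a Kronecker product with factors $A+\bar A_t$ or $B+\bar B_t$, and $y$ is independent of $K$. Taking norms in $Ky-\mathbb E\{Ky\}=(K-\mathbb EK)y+(\mathbb EK)(y-\mathbb Ey)$ and summing gives the recursion that defines their $c_F$.

The functions $\delta_Y$, $\eta_D$ and $\eta_L$ have the form

$$(p+\ell)\exp\Big\{-\frac32\cdot\frac{n_rr^2}{3\ell c^2+rc\sqrt\ell}\Big\}\ \ge\ h_c(r),$$

with $p\ge1$ and with $c=c_N$, $c=c_F$ and $c=c_W\ge c_Uc_N$, respectively.

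*First bound.* Let $e:=\|\hat\Theta-\Theta\|_2$. By (4) and Lemma 1, $e\ge\varepsilon$ forces $\|\mathbf W\|_2\ge2\sigma_Z\varepsilon/3$ or $\|\hat{\mathbf Z}-\mathbf Z\|_2\ge\sigma_Z/3$. So (A.2) gives

$$\mathbb P\{e\ge\varepsilon\}\le h_{c_N}(\sigma_Z\varepsilon/3)+h_{c_N}(\sigma_Z/3).$$

The first and last summands of $\delta_{AB}(\varepsilon)$ are each at least $\delta_Y(\sqrt{g^2+s}-g)\ge\delta_Y(s/(2g))$. In the first, $s=\sigma_Z^2\varepsilon/3$ and $2g=\|\mathbf Y\|_2+\|\mathbf Z\|_2\ge\sigma_Z$. In the last, $s\le\sigma_Z^2/2$ and $g=\|\mathbf Z\|_2\ge\sigma_Z$. They therefore dominate the two terms above, and $\mathbb P\{e\ge\varepsilon\}\le\delta_{AB}(\varepsilon)$.

*Second bound.* Put $\hat{\mathbf M}:=[\operatorname{svec}\hat X_t]$ and $\hat{\mathbf L}:=[\operatorname{vec}(\hat\mu_t\nu_t^\top)]$, with means $\mathbf M$ and $\mathbf L$, and put $\mathbf U:=[\operatorname{svec}U_t]$. Expanding $\mathbf R$ along the four blocks of $\hat G_t$ gives

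$$\|\mathbf R\|_2\le\alpha\|\hat{\mathbf M}\|_2+\beta\|\mathbf U\|_2+2\gamma\|\hat{\mathbf L}\|_2,$$

where $\alpha:=2e(2a+e)$, $\beta:=2e(2b+e)$ and $\gamma:=e(a+b+e)$. By the first bound,

$$\begin{aligned}
\mathbb P\{\alpha\ge r\}&\le\delta_{AB}(\sqrt r/2)+\delta_{AB}(r/(8a))=\eta_A(r),\\
\mathbb P\{\beta\ge r\}&\le\delta_{AB}(\sqrt r/2)+\delta_{AB}(r/(8b))=\eta_B(r),\\
\mathbb P\{\gamma\ge r\}&\le\delta_{AB}(\sqrt{r/3})+\delta_{AB}(r/(3a))+\delta_{AB}(r/(3b))\le\eta_{AB}(r).
\end{aligned}$$

Define $q>0$ by $q^2:=\sigma_D^2\varepsilon/(135\|\mathbf D\|_2)$. The last summand of $\eta(\varepsilon)$ is at least $\eta_D(\sigma_D/3)$, as above. Its first summand is at least $\eta_C(15q^2)$. Expanding $\eta_C$ and dropping some nonnegative terms,

$$\begin{aligned}
\eta(\varepsilon)\ge{}&\eta_D(\sigma_D/3)+\eta_D(3q^2)+\eta_D(q)+\eta_L(q)+\eta_A(q)+\eta_{AB}(q)\\
&+\eta_A(q^2/\|\mathbf M\|_2)+\eta_{AB}(q^2/\|\mathbf L\|_2)+\eta_B(3q^2/\|\mathbf U\|_2).
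\end{aligned}$$

These nine terms bound, in order, the probabilities that the following inequalities fail:

$$\begin{gathered}
\|\hat{\mathbf D}-\mathbf D\|_2<\sigma_D/3,\quad \|\mathbf V\|_2<6q^2,\quad \|\hat{\mathbf M}-\mathbf M\|_2<q,\quad \|\hat{\mathbf L}-\mathbf L\|_2<q,\quad \alpha<q,\quad \gamma<q,\\
\alpha\|\mathbf M\|_2<q^2,\quad \gamma\|\mathbf L\|_2<q^2,\quad \beta\|\mathbf U\|_2<3q^2.
\end{gathered}$$

When all nine hold, $\|\mathbf V\|_2+\|\mathbf R\|_2<15q^2$. Then (5) and Lemma 1 give $\|\hat\Gamma-\Gamma\|_2<45q^2/(2\sigma_D)\le\varepsilon/6$. This proves the second bound. ∎

## References

Coppens, P. and Patrinos, P. (2024). Provably stable learning control of linear dynamics with multiplicative noise. *IEEE Transactions on Automatic Control*, 69:5049–5064.

Dean, S., Mania, H., Matni, N., Recht, B., and Tu, S. (2020). On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*, 20:633–679.

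Di, B. and Lamperski, A. (2021). Confidence bounds on identification of linear systems with multiplicative noise. In *American Control Conference*.

Gravell, B., Mohajerin Esfahani, P., and Summers, T. (2021). Learning optimal controllers for linear systems with multiplicative noise via policy gradient. *IEEE Transactions on Automatic Control*, 66:5283–5298.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88:215–247.

Liu, Z. and Wang, L. (2026). Two-stage least-squares identification of linear systems with multiplicative noise. arXiv:2612.34540.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706.

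Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13:217–232.

Wonham, W. M. (1967). Optimal stationary control of a linear system with state-dependent noise. *SIAM Journal on Control*, 5:486–500.

Xing, Y., Gravell, B., He, X., Johansson, K. H., and Summers, T. (2020). Linear system identification under multiplicative noise from multiple trajectory data. In *American Control Conference*. arXiv:2002.06613.

Xing, Y., Gravell, B., He, X., Johansson, K. H., and Summers, T. (2021). Identification of linear systems with multiplicative noise from multiple trajectory data. arXiv:2106.16078.

Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N., and Pappas, G. J. (2023). A tutorial on the non-asymptotic theory of system identification. In *IEEE Conference on Decision and Control*.
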